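# Mesh-Independent Error Bounds for the Penalized Fischer-Burmeister Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a uniform P-function, the penalized Fischer-Burmeister merit function bounds the square of the error without a Lipschitz assumption. We ask what remains of this bound under mesh refinement. The square does not survive, but under a discrete maximum principle the cube does, for small errors. The constant depends only on the penalty parameter, the modulus of the mapping and a bound on its value at the solution. No locally Lipschitzian NCP-function gives a better exponent. Globally Lipschitzian ones, including the Fischer-Burmeister function, give no mesh-independent bound at all. For the continuous obstacle problem with a smooth interior free boundary of detachment order $\gamma\ge2$, the exact exponent is $3-1/\gamma$, which is $5/2$ in the classical nondegenerate case.

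## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($F$) asks for a point $x^*$ with
$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*)^TF(x^*)=0 .$$
An NCP-function is a function $\phi$ on $\mathbb R^2$ that vanishes exactly where $\min\{a,b\}=0$. The solutions of NCP($F$) are then the zeros of the merit function
$$\Psi_\phi(x):=\tfrac12\sum_{i=1}^n\phi(x_i,F_i(x))^2 .$$
Two standard examples are the function of Fischer and Burmeister [5] and its penalized version, due to Chen, Chen and Kanzow [2]:
$$\phi_{FB}(a,b):=a+b-\sqrt{a^2+b^2},\qquad \phi_\lambda(a,b):=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+ .$$
Here $\lambda\in(0,1)$ is fixed. We write $\Psi_{FB}$ and $\Psi_\lambda$ for the two merit functions.

Theorem 9 of [2] states that $\|x-x^*\|^2\le\tau\Psi_\lambda(x)$ on $\mathbb R^n$ for every continuously differentiable uniform P-function, whether or not it is Lipschitz continuous. See [8] for a related result. The theorem does not say how $\tau$ depends on $F$. This matters for discretized free boundary problems, where the modulus of $F$ stays fixed while the dimension and the Lipschitz constant tend to infinity. Is the error bound independent of the mesh?

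To make the question precise, put
$$\theta_p(t):=\min\{t^2,|t|^p\}\qquad(p\ge2).$$
We say that $\Psi_\phi$ gives a *uniform error bound with exponent $p$* on a family of problems if a single $\tau$ satisfies
$$\theta_p\!\left(\frac{\|x-x^*\|}{\sqrt n}\right)\le\tau\,\frac{\Psi_\phi(x)}{n}\tag{1}$$
for all members of the family and all $x$. Thus (1) compares the root mean square error with the mean merit value. Smaller exponents are better, and $p=2$ is the bound of [2].

We show in Section 2 that $p=2$ is impossible, already for the discrete Laplacian in one dimension. For uniform P-functions with a common modulus and a common bound on $F(x^*)$, the best exponent is $4$. If a maximum principle holds as well, the best exponent is $3$. Both are attained by $\phi_\lambda$, and no locally Lipschitzian NCP-function improves them. In Section 3 we pass to the continuous obstacle problem. There $\Psi_{FB}$ takes arbitrarily small values arbitrarily far from the solution, whereas $\Psi_\lambda$ retains the exponent $3$. If the free boundary is smooth and interior, with detachment order $\gamma\ge2$, the exact exponent is $3-1/\gamma$.

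Earlier work falls into two groups. The bounds of Mathias and Pang [12] and of Chen and Xiang [3] use the residual $\min\{x,F(x)\}$. Proposition 4 below shows that bounds of this kind cannot be mesh-independent in the Euclidean norm. A posteriori estimates for obstacle problems are mesh-independent, but they rely either on maximum norms of residuals [13] or on the first power of the gap $\int xF(x)$; see Führer [6], Repin and Valdman [14] and, for neural network losses, [9]. Estimating the gap by $\sqrt{\Psi_\lambda}$ gives only the exponent $4$. We know of no earlier uniform bound with a smaller exponent for the merit function of a locally Lipschitzian NCP-function. A different failure of least-squares losses, for Hamilton-Jacobi-Bellman equations in high dimension, is described in [15].

Three tools that we use are classical: Stampacchia's truncation [11], testing with powers of the unknown [7], and the chattering construction of relaxation theory [4].

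Throughout, $\|\cdot\|$ is the Euclidean norm, $t_\pm:=\max\{\pm t,0\}$ and $\omega(t):=\min\{|t|,1\}$, so that $\theta_p(t)=t^2\omega(t)^{p-2}$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Error Bounds for Discrete Problems

We begin with the properties of $\phi_\lambda$ on which all our upper bounds rest.

**Proposition 1** *Let $a,b\in\mathbb R$ and write $\phi=\phi_\lambda(a,b)$. Let $\min\{a^*,b^*\}=0$ and $b^*\le B$, and put $e=a-a^*$, $\eta=b-b^*$. Then:*

1. *$|\phi|\ge\frac\lambda2|\min\{a,b\}|$, and $|\phi|\ge\lambda\max\{a_-,b_-\}$.*
2. *If $a,b\ge0$, then $\phi^2\ge2\lambda(1-\lambda)\,ab\min\{a,b\}$.*
3. *For every $\varepsilon\in(0,1]$,*
$$\omega(e)\,(e\eta)_+\le\varepsilon\,\theta_3(e)+\frac{1+B}{\varepsilon\lambda^2(1-\lambda)}\,\phi^2 .$$
4. *$b^*\omega(e)^2\le2\omega(e)|e\eta|+2\theta_3(e)+4B\lambda^{-2}\phi^2$.*

**Proof.** If $\min\{a,b\}<0$, then $\phi=\lambda\phi_{FB}(a,b)\le\lambda\min\{a,b\}$. If $a,b>0$, then
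$$\phi_{FB}(a,b)=\frac{2ab}{a+b+\sqrt{a^2+b^2}}\ge\tfrac12\min\{a,b\},$$
so $\phi\ge\frac\lambda2\min\{a,b\}+(1-\lambda)ab$. This gives Result 1, and Result 2 follows from $(u+v)^2\ge4uv$.

Result 3 is clear unless $e\eta>0$ and $|\eta|>\varepsilon|e|$. Three cases remain.

(i) If $e,\eta>0$, then $a\ge e$ and $b\ge\eta$. Hence $ab\ge e\eta$ and $\min\{a,b\}\ge\varepsilon\omega(e)$. Result 2 gives $\omega(e)e\eta\le\phi^2/(2\varepsilon\lambda(1-\lambda))$.

(ii) If $e,\eta<0$ and $b^*=0$, then $|\eta|=b_-$ and $\omega(e)e\eta\le\eta^2/\varepsilon\le\phi^2/(\varepsilon\lambda^2)$.

(iii) If $e,\eta<0$ and $b^*>0$, then $|e|=a_-$ and $|\eta|\le B+b_-$. Hence $\omega(e)e\eta\le Ba_-^2+a_-b_-\le(1+B)\phi^2/\lambda^2$.

For Result 4 we may assume $b^*>0$, so that $a=e$. If $b\le b^*/2$, then $b^*\le2|\eta|$ and the first term on the right suffices. If $b^*/2<b<a$, then $b^*<2e$ and the second term suffices. If $b\ge a$, then $|e|\le2|\phi|/\lambda$ and the third term suffices. ∎

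Result 2 is the source of the exponent $3$. It comes from the mixed term in $\phi_\lambda^2$, which needs both the Fischer-Burmeister function and the penalty.

We consider two conditions on $F$.

**(P)** There is a $\mu\in(0,1]$ such that, for all $x,x'$,
$$\sum_{i=1}^n\big[(x_i-x_i')(F_i(x)-F_i(x'))\big]_+\ge\mu\|x-x'\|^2 .$$

**(M)** $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$ whenever $|x_i-x'_i|=\|x-x'\|_\infty$.

Condition (P) says that $F$ is a uniform P-function. We write it with a sum so that strong monotonicity with modulus $\mu$ implies (P) with the same $\mu$ in every dimension. Condition (M) is a weak maximum principle. For continuously differentiable $F$, it holds if every Jacobian has a nonnegative diagonal and is weakly diagonally dominant by rows.

In the rest of this section, $x^*$ is the unique solution of NCP($F$), $B\ge\|F(x^*)\|_\infty$, and
$$e:=x-x^*,\qquad \eta:=F(x)-F(x^*).$$
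For comparison, we first record what the usual argument yields.

**Proposition 2** *Under (P), the function $\Psi_\lambda$ satisfies (1) with $p=4$ and with $\tau$ depending only on $\lambda$, $\mu$ and $B$.*

**Proof.** In the three sign cases (i)–(iii) above, $e\eta$ is at most $|\phi|/(1-\lambda)$, $|e||\phi|/\lambda$ and $B|\phi|/\lambda+\phi^2/\lambda^2$, respectively. Hence $(e\eta)_+\le\frac\mu2e^2+C(|\phi|+\phi^2)$ in each component. Summing and using (P), we get
$$\|x-x^*\|^2/n\le C\Big(\sqrt{\Psi_\lambda(x)/n}+\Psi_\lambda(x)/n\Big),$$
which implies the claim. ∎

Our first main result is that the maximum principle improves the exponent.

**Theorem 3** *If $F$ satisfies (P) and (M), then for all $x\in\mathbb R^n$,*
$$\sum_{i=1}^n\theta_3(x_i-x_i^*)\le\frac{72\,(1+B)}{\mu^2\lambda^2(1-\lambda)}\,\Psi_\lambda(x).$$
*In particular, (1) holds with $p=3$ and with $\tau$ depending only on $\lambda$, $\mu$ and $B$.*

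**Proof.** Fix $t>0$ and define $x'$ by $x_i':=x_i^*+\max\{-t,\min\{e_i,t\}\}$. If $|e_i|>t$, then $|x_i'-x_i^*|=t=\|x'-x^*\|_\infty$, so (M) gives $\operatorname{sgn}(e_i)(F_i(x')-F_i(x^*))\ge0$. Therefore
$$(x_i-x_i')(F_i(x)-F_i(x'))\le(|e_i|-t)_+\operatorname{sgn}(e_i)\,\eta_i .$$
If $|e_i|\le t$, both sides vanish. By (P),
$$\mu\sum_i(|e_i|-t)_+^2\le\sum_i(|e_i|-t)_+\big(\operatorname{sgn}(e_i)\,\eta_i\big)_+ .\tag{2}$$
For $0\le t<\omega(e_i)$ we have $|e_i|(1-t/\omega(e_i))\le|e_i|-t\le|e_i|$. Hence
$$\int_0^1(|e_i|-t)_+^2\,dt\ge\tfrac13\theta_3(e_i),\qquad\int_0^1(|e_i|-t)_+\,dt\le\omega(e_i)|e_i| .$$
Integrate (2) over $t\in(0,1)$ and apply Result 3 of Proposition 1 with $\varepsilon=\mu/6$. This yields
$$\frac\mu3\sum_i\theta_3(e_i)\le\sum_i\omega(e_i)(e_i\eta_i)_+\le\frac\mu6\sum_i\theta_3(e_i)+\frac{12(1+B)}{\mu\lambda^2(1-\lambda)}\Psi_\lambda(x),$$
and the first assertion follows.

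For the second, let $A:=\frac1n\sum_i\theta_p(e_i)$ with any $p\ge2$. Applying Hölder's inequality to the components with $|e_i|\le1$, we obtain
$$\|e\|^2/n\le A+A^{2/p},\qquad\text{and so}\qquad\theta_p(\|e\|/\sqrt n)\le2^{p/2}A .\tag{3}$$
Now take $p=3$. ∎

The number $B$ is often known in advance. If each $F_i$ is nonincreasing in $x_j$ for $j\ne i$, then $F_i(x^*)\le F_i(0)$ whenever $x_i^*=0$, and we may take $B=\max_iF_i(0)_+$. This covers the standard finite difference scheme for $-\Delta x+q$ on a bounded domain, with bounded $q$ and nonnegative boundary values. For this scheme (M) holds, and (P) follows from the discrete Friedrichs inequality. The constant in Theorem 3 is therefore independent of the mesh size.

We next turn to lower bounds. Any NCP-function $\phi$ vanishes at $(a-m,b-m)$, where $m=\min\{a,b\}$. If $\phi$ is locally Lipschitzian, it follows that
$$|\phi(a,b)|\le C\,|\min\{a,b\}|\tag{4}$$
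on each bounded set. If $\phi$ is globally Lipschitzian, as $\phi_{FB}$ and the minimum function are, then (4) holds on all of $\mathbb R^2$.

**Proposition 4** *Let $\phi$ be a locally Lipschitzian NCP-function. Consider the problems $F(x)=Mx$ with $M$ symmetric and $M-I$ positive semidefinite, for which $\mu=1$, $x^*=0$ and $B=0$.*

1. *On this family, $\Psi_\phi$ gives no uniform error bound with exponent $p<4$, even for $n=2$.*
2. *On the subfamily satisfying (M), it gives none with exponent $p<3$.*
3. *If $\phi$ is globally Lipschitzian, that subfamily contains a sequence of problems and points with $\Psi_\phi(x)/n\to0$ and $\|x-x^*\|/\sqrt n\ge1/2$.*

**Proof.** For small $t>0$, let $M=I+vv^T$ with $v=(1/t,-1)^T$, and let $x=(2t^2,t)^T$. Then $Mx=(1+2t^2,0)^T$. By (4), $\Psi_\phi(x)\le Ct^4$, whereas $\|x\|\ge t$. This proves Result 1.

Now let $n=2k-1$, $h=1/(2k)$ and $M=h^{-2}\operatorname{tridiag}(-1,2,-1)$. Then (M) holds, and the smallest eigenvalue of $M$ is $4h^{-2}\sin^2(\pi h/2)\ge4$. Define $z_i:=\min\{i,2k-i\}/k$. The mean of the $z_i$ is $k/n$, so $\|z\|/\sqrt n\ge1/2$. Moreover, $z_k=1$, and the only nonzero component of $Mz$ is $(Mz)_k=4/h$.

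For $x=hz$ we get $\Psi_\phi(x)/n=\phi(h,4)^2/(2n)\le Ch^3$, which proves Result 2. For $x=z$ and globally Lipschitzian $\phi$ we get $\Psi_\phi(x)/n=\phi(1,4/h)^2/(2n)\le Ch$, which proves Result 3. ∎

Results 1 and 2 show that neither (M) nor the exponent can be dispensed with in Theorem 3. Result 3 shows that the penalty term cannot be dropped either.

## 3 Error Bounds for the Obstacle Problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain, whose points we denote by $s$. Given $q\in L^2(\Omega)$ and $g\in H^1(\Omega)$, put
$$X:=\{x\in g+H_0^1(\Omega)\mid\Delta x\in L^2(\Omega)\},\qquad F(x):=-\Delta x+q .$$
A function $x\in X$ is *feasible* if $x\ge0$ and $F(x)\ge0$. It solves the obstacle problem if, in addition, $xF(x)=0$. Pointwise relations are understood almost everywhere. The merit functions become
$$\Psi_\phi(x):=\tfrac12\int_\Omega\phi(x,F(x))^2\,ds\in[0,\infty].$$

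*We assume throughout this section that there is a solution $x^*\in X$, and that $x^*$ and $y^*:=F(x^*)$ are bounded.* This is the standard situation for bounded data with $g\ge0$; see [11, Chapter IV]. We set $B:=\|y^*\|_{L^\infty}$, and for $x\in X$ we write
$$e:=x-x^*\in H_0^1(\Omega),\qquad\eta:=F(x)-y^*=-\Delta e .$$
The solution operator $G:=(-\Delta)^{-1}:L^2(\Omega)\to H^1_0(\Omega)$ is compact, preserves order, and is bounded on $L^\infty(\Omega)$.

The following counterpart of Theorem 3 contains two further terms that we need later.

**Theorem 5** *There is a $\tau$, depending only on $\lambda$, $B$ and $\Omega$, such that for all $x\in X$,*
$$\int_\Omega\Big(\theta_3(e)+\omega(e)|\nabla e|^2+y^*\omega(e)^2\Big)\le\tau\,\Psi_\lambda(x).$$

**Proof.** Put $D:=\int\omega(e)|\nabla e|^2$ and $I_\pm:=\int\omega(e)(e\eta)_\pm$. These numbers are finite. The function $t\omega(t)$ is Lipschitzian with derivative at least $\omega(t)$. Testing $-\Delta e=\eta$ with $e\,\omega(e)$ therefore gives $D\le I_+-I_-$.

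The derivative of $t\omega(t)^{1/2}$ lies between $0$ and $\frac32\omega(t)^{1/2}$. So the Friedrichs inequality, applied to $e\,\omega(e)^{1/2}$, gives $\int\theta_3(e)\le C_0D$ with some $C_0=C_0(\Omega)\ge1$. By Result 3 of Proposition 1 with $\varepsilon=1/(2C_0)$,
$$D+I_-\le I_+\le\tfrac12D+C\Psi_\lambda(x).$$
Hence $D$, $I_+$, $I_-$ and $\int\theta_3(e)$ are all at most $C\Psi_\lambda(x)$. Result 4 of Proposition 1 then bounds $\int y^*\omega(e)^2$. ∎

For the lower bounds, we replace $F(x)$ by a rapidly oscillating function with the same local averages.

**Lemma 6** *Let $\phi$ be a locally Lipschitzian NCP-function and let $\beta>0$. There is a constant $K$ with the following property. For every feasible $x$ with $F(x)\le\beta$, there are $x^k\in X$ such that $x^k\to x$ in $H^1(\Omega)$ and*
$$\limsup_{k\to\infty}\Psi_\phi(x^k)\le\frac K\beta\int_\Omega x^2F(x).$$
*If $\phi$ is globally Lipschitzian, then $K$ depends only on $\phi$.*

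**Proof.** Write $y=F(x)$. Let $\chi_k$ be the indicator function of the set of all $s\in\Omega$ for which the fractional part of $ks_1$ is less than $y(s)/\beta$. Then $\chi_k\to y/\beta$ weakly-$*$ in $L^\infty$. For simple functions $y$, this is the convergence of periodic functions to their mean. The general case follows by uniform approximation of $y$ from above and below.

Set $x^k:=x+G(\beta\chi_k-y)$. Then $F(x^k)=\beta\chi_k$, and $x^k\to x$ in $H^1$ because $G$ is compact. Since $x\ge0$,
$$|\min\{x^k,\beta\chi_k\}|\le x\chi_k+|x^k-x| ,$$
and therefore
$$\limsup_k\int\min\{x^k,F(x^k)\}^2\le\beta^{-1}\int x^2y .$$
Finally, $x^k=x^*+G(\beta\chi_k-y^*)$. Thus all pairs $(x^k(s),F(x^k)(s))$ lie in a bounded set that is independent of $x$ and $k$, and (4) completes the proof. ∎

Letting $\beta\to\infty$ in Lemma 6 and choosing a diagonal sequence, we obtain the next result.

**Corollary 7** *Let $\phi$ be a globally Lipschitzian NCP-function. Then every feasible $x$ with bounded $F(x)$ is the $H^1$-limit of a sequence along which $\Psi_\phi$ tends to zero.*

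This applies to $x=x^*+tG1$ for every $t>0$. Hence no positive tolerance on $\Psi_{FB}$, however small, gives any bound on the error.

We now show that the exponent $3$ improves when the free boundary is regular in the following sense.

**(R$_\gamma$)** There is a nonempty compact set $\Lambda\subset\Omega$, the closure of an open set with $C^3$ boundary $\Gamma$, and there is a $c\in(0,1]$ such that, with $r(s):=\operatorname{dist}(s,\Gamma)$,
$$x^*\ge c\,r^\gamma\ \text{ in }\Omega\setminus\Lambda,\qquad c\,r^{\gamma-2}\le y^*\le c^{-1}r^{\gamma-2}\ \text{ in }\Lambda .$$

We call $\gamma\ge2$ the detachment order. By complementarity, $x^*=0$ in $\Lambda$ and $y^*=0$ outside $\Lambda$. For $d=1$, the set $\Gamma$ is finite and integrals over it are sums.

The classical case is $\gamma=2$. It occurs when $q$ is smooth and positive on $\overline\Omega$, the solution is continuous on $\overline\Omega$ and positive on $\partial\Omega$, and the contact set is the closure of a nonempty smooth open set. Indeed, $y^*=q$ in $\Lambda$ and $x^*=\frac12qr^2+o(r^2)$ outside. For the smoothness of free boundaries without singular points, see [1, 10].

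Every $\gamma\ge2$ occurs. Take $\Omega=(-2,2)$, $\Lambda=[-1,1]$, $x^*=(|s|-1)_+^\gamma$, $y^*=r^{\gamma-2}1_\Lambda$, and $q=y^*+\Delta x^*$.

We need a one-dimensional trace inequality.

**Lemma 8** *Let $\gamma\ge2$, $\ell>0$ and $p=3-1/\gamma$. There is a $C=C(\gamma,\ell)$ such that every $f\in H^1(0,\ell)$ satisfies*
$$\theta_p(f(0))\le C\int_0^\ell\Big(\theta_3(f)+\omega(f)f'^2+t^{\gamma-2}\omega(f)^2\Big)\,dt .$$

**Proof.** Assume $\delta:=|f(0)|>0$ and put $\rho:=\ell\,\omega(\delta)^{1/\gamma}\le\ell$.

Suppose first that $|f|\ge\delta/2$ on $[0,\rho]$. If $\delta\le1$, the third term contributes at least
$$\frac{\delta^2\rho^{\gamma-1}}{4(\gamma-1)}=\frac{\ell^{\gamma-1}}{4(\gamma-1)}\,\delta^p .$$
If $\delta>1$, then $\rho=\ell$ and the first term contributes at least $\ell\delta^2/8$.

Otherwise, let $t_0\le\rho$ be the first point where $|f|=\delta/2$. On $[0,t_0]$ we have $\omega(f)\ge\omega(\delta)/2$, and $\int_0^{t_0}f'^2\ge\delta^2/(4\rho)$ by the Cauchy-Schwarz inequality. So the second term contributes at least $\omega(\delta)\delta^2/(8\rho)=\theta_p(\delta)/(8\ell)$. ∎

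Our second main result determines the exponent for each individual problem satisfying (R$_\gamma$).

**Theorem 9** *Suppose that (R$_\gamma$) holds, and let $p=3-1/\gamma$.*

1. *There is a $\tau>0$ such that $\int_\Omega\theta_p(x-x^*)\le\tau\,\Psi_\lambda(x)$ for all $x\in X$.*
2. *For every locally Lipschitzian NCP-function $\phi$, there are a constant $C$ and points $x^j\in X\setminus\{x^*\}$ such that $x^j\to x^*$ in $L^2(\Omega)$ and $\Psi_\phi(x^j)\le C\|x^j-x^*\|_{L^1}^p$.*

**Proof.** Let $\nu$ be the unit normal of $\Gamma$ pointing into $\Lambda$, and put $N:=\Omega\setminus\Lambda$. Choose $\ell\in(0,1]$ so small that $(\sigma,t)\mapsto\sigma+t\nu(\sigma)$ is a $C^2$ diffeomorphism from $\Gamma\times[0,2\ell]$ onto $\{s\in\Lambda\mid r(s)\le2\ell\}$, with $r=t$. Steps 1 and 2 prove Result 1, and Step 3 proves Result 2.

*Step 1: the contact set and the free boundary.* For almost every $\sigma\in\Gamma$, the function $f_\sigma(t):=e(\sigma+t\nu(\sigma))$ lies in $H^1(0,2\ell)$, and $f_\sigma(0)$ is the trace of $e$ at $\sigma$. Apply Lemma 8 to $f_\sigma(t_1+\cdot)$ for $t_1\in[0,\ell]$, and note that $t^{\gamma-2}\le(t_1+t)^{\gamma-2}\le y^*/c$ at depth $t_1+t$. Integrating over $\Gamma$ and using Theorem 5, we get
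$$\int_\Gamma\theta_p(f_\sigma(t_1))\,d\sigma\le C\Psi_\lambda(x)\qquad(0\le t_1\le\ell).$$
On the part of $\Lambda$ where $r>\ell$, we have $y^*\ge c\ell^{\gamma-2}$ and $\theta_p(e)\le e^2\le\omega(e)^2+\theta_3(e)$, so Theorem 5 applies directly. Altogether,
$$\int_\Gamma\theta_p(e)\,d\sigma+\int_\Lambda\theta_p(e)\le C\Psi_\lambda(x).\tag{5}$$

*Step 2: the noncontact set.* Let $U$ be an open ball containing $\overline\Omega$, and extend $e$ by zero to $U$. The set $V:=U\setminus\Lambda$ has a $C^3$ boundary. Hence the problem $-\Delta w=1$ in $V$, $w=0$ on $\partial V$, has a solution $w\in C^2(\overline V)$ by [7, Theorem 6.14], and $w\ge0$. Extended by zero to $\Lambda$, the function $w$ is Lipschitzian on $U$. By (R$_\gamma$),
$$0\le w\le Cr\le C\,(x^*)^{1/\gamma}\quad\text{in }N.\tag{6}$$

Let $S(t):=t\,\omega(t)^{p-2}$ and $H(t):=\int_0^tS$. The function $S$ is Lipschitzian and nondecreasing, and
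$$tS(t)=\theta_p(t),\qquad\theta_p/p\le H\le\theta_p .$$
Moreover, $H(e)\in W^{1,1}(U)$ vanishes near $\partial U$. Test $-\Delta e=\eta$ with $wS(e)\in H_0^1(\Omega)$, drop the nonnegative term $wS'(e)|\nabla e|^2$, and integrate by parts:
$$\int_NwS(e)\eta\ \ge\ \int_V\nabla w\cdot\nabla H(e)=\int_NH(e)+\int_\Gamma H(e)\,\partial_\nu w\,d\sigma .$$
In view of (5), this gives
$$\frac1p\int_N\theta_p(e)\le\int_NwS(e)\eta+C\Psi_\lambda(x).\tag{7}$$

At a point of $N$, write $a=x(s)$ and $b=F(x)(s)$, so that $\eta=b$. We claim that, for each $\varepsilon>0$,
$$wS(e)\,b\le\varepsilon\,w\,\theta_p(e)+C_\varepsilon\,\phi_\lambda(a,b)^2 .\tag{8}$$
This is clear unless $eb>0$ and $|b|>\varepsilon|e|$, which we now assume.

If $b<0$ or $b\le a$, then $|b|\le|\min\{a,b\}|$ and $S(e)b\le b^2/\varepsilon$. So (8) follows from Result 1 of Proposition 1.

Otherwise $b>0$, so $e>0$, and $a=x^*+e<b$. Then $x^*\le a$ and $S(e)\le e^{p-1}\le a^{p-1}$. By (6) and Result 2 of Proposition 1,
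$$wS(e)\,b\le Ca^{1/\gamma+p-1}b=Ca^2b\le C\phi_\lambda(a,b)^2 .$$
This proves (8).

Insert (8) into (7) with $\varepsilon=1/(2p\max w)$. We obtain $\int_N\theta_p(e)\le C\Psi_\lambda(x)$, which together with (5) proves Result 1.

*Step 3: optimality.* Let $u:=G1_\Lambda$. This function is bounded, lies in $C^1(\Omega)$, and is positive in $\Omega$ by the strong maximum principle. Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $0<\rho\le\ell$, let $\zeta:=\xi(r/\rho)$ in $\Lambda$ and $\zeta:=1$ in $N$. With a constant $\kappa>0$, define
$$x_\rho:=x^*+\kappa\rho^\gamma\zeta u\in X .$$
Then
$$F(x_\rho)=y^*+\kappa\rho^\gamma\zeta1_\Lambda-\kappa\rho^\gamma\big(2\nabla\zeta\cdot\nabla u+u\Delta\zeta\big).$$
The last term is at most $C\kappa\rho^{\gamma-2}$ in absolute value. It is supported in $\{s\in\Lambda\mid\rho/2\le r\le\rho\}$, where $y^*\ge c(\rho/2)^{\gamma-2}$. We can therefore fix $\kappa$ and $\beta$, independently of $\rho$, so that $x_\rho$ is feasible and $F(x_\rho)\le\beta$.

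In $N$ we have $F(x_\rho)=0$, and in the part of $\Lambda$ where $r>\rho$ we have $x_\rho=0$. The remaining layer has measure at most $C\rho$, and there $x_\rho\le C\rho^\gamma$ and $F(x_\rho)\le C\rho^{\gamma-2}$. Consequently
$$\int_\Omega x_\rho^2F(x_\rho)\le C\rho^{3\gamma-1}=C\rho^{\gamma p},$$
while
$$\|x_\rho-x^*\|_{L^1}\ge\kappa\rho^\gamma\int_Nu,\qquad\|x_\rho-x^*\|_{L^2}\le C\rho^\gamma .$$
By Lemma 6, there is an $\tilde x_\rho\in X$ with $\Psi_\phi(\tilde x_\rho)\le C\rho^{\gamma p}$ that satisfies the last two estimates up to a factor $2$. Letting $\rho\to0$ proves Result 2. ∎

Result 1 and the argument in (3) give $\|x-x^*\|_{L^2}\le C\,\Psi_\lambda(x)^{1/p}$ whenever $\Psi_\lambda(x)\le1$. By Result 2, the power $1/p$ cannot be increased, even if the error is measured in $L^1$. In the classical case, the sharp estimate is thus
$$\|x-x^*\|_{L^2}\le C\,\Psi_\lambda(x)^{2/5}.$$

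The last result shows that smooth positive data alone do not improve the exponent $3$. In this example the contact set is a single point.

**Proposition 10** *Let $\Omega=(-1,1)$, $q=1$ and $g=1/2$, so that $x^*=s^2/2$ and $y^*=0$. Then Result 2 of Theorem 9 holds with $p=3$.*

**Proof.** For $0<\rho<1$, let $e:=G1_{(-\rho,\rho)}$ and $x:=x^*+e$. Then $0\le e\le\rho$, and
$$\|e\|_{L^1}=\int_{-\rho}^\rho\tfrac12(1-s^2)\,ds\ge\tfrac23\rho .$$
The function $F(x)=1_{(-\rho,\rho)}$ vanishes outside $(-\rho,\rho)$, and $0\le x\le2\rho$ inside this interval. By (4), $\Psi_\phi(x)\le C\rho^3$. Now let $\rho\to0$. ∎

## 4 Comparison of NCP-Functions

Table 1 collects the results. Its columns are as follows:

- *problems:* the class considered, with $\mu$ and $B$ fixed in the first two rows;
- *$\Psi_\lambda$:* the exponent proved for the penalized function;
- *lower bound:* the value below which no locally Lipschitzian NCP-function gives an error bound for the whole class;
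- *$\Psi_{FB}$:* the outcome for the Fischer-Burmeister function, and for any other globally Lipschitzian NCP-function.

**Table 1: Exponents of mesh-independent error bounds**

| problems | $\Psi_\lambda$ | lower bound | $\Psi_{FB}$ |
|---|---|---|---|
| NCP($F$) with (P) | $4$ | $4$ | no bound |
| NCP($F$) with (P) and (M) | $3$ | $3$ | no bound |
| obstacle problems with bounded $x^*$, $y^*$ | $3$ | $3$ | no bound |
| any single such problem with (R$_\gamma$) | $3-1/\gamma$ | $3-1/\gamma$ | no bound |

In every row, $\phi_\lambda$ attains the best exponent available to a locally Lipschitzian NCP-function. For the discrete classes, a termination test on $\Psi_\lambda/n$ therefore certifies a root mean square accuracy that is independent of the mesh, and a test on $\Psi_{FB}/n$ does not. The exponent $3-1/\gamma$ has been proved for the continuous problem only. Whether it also holds uniformly for its discretizations is left open.
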